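\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\B{\mathcal{B}}
\def\G{\mathcal{G}}

\title{\bf Covariate Balance Is Necessary and Sufficient for Rosenbaum's Sensitivity Analysis of the Mean Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matched observational studies are designed and judged by covariate balance, whereas Rosenbaum's sensitivity analysis is justified by exact matching. We close this gap for the permutational $t$-test, which includes McNemar's test. Consider any outcome-blind algorithm that pairs a nonvanishing fraction of the sample. The unmodified analysis is asymptotically valid, at every parameter above the true confounding strength $\Gamma$, if and only if the algorithm balances the covariate distribution. Paired units may be arbitrarily far apart, and no model, smoothness, restriction on dimension or external sample is needed. At $\Gamma$ itself, we bound the size of the test by the imbalance of a single prognostic function. This bound survives covariate adjustment chosen from the same outcomes to minimize the $p$-value. The characterization extends to multiple controls, but balance does not protect the sign, Wilcoxon or Huber tests at any parameter value. For average treatment effects, we determine the sharp inflation of $\Gamma$ that inexact pairing requires. It is below one percent at $\Gamma=2$, and the inflated parameter grows like $\Gamma^{4/3}/3$.
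\end{abstract}

\section{Introduction}

When treatment cannot be randomized, treated and control units may differ in both recorded and unrecorded ways. A matched study deals with the recorded differences in its design. It deals with the unrecorded ones through a sensitivity analysis, which reports how strong unmeasured confounding would have to be to explain the findings.

The standard analysis is due to Rosenbaum (1987, 2007). Suppose that two units with equal covariates differ in their odds of treatment by at most a factor $\Gamma$. In an exactly matched pair, and in the absence of a treatment effect, the odds that the treated unit has the larger outcome are then at most $\Gamma$. This bounds the $p$-value. The argument works one pair at a time, and it needs the two units to have equal covariates.

Practice follows a different principle. Investigators ask that the matched groups have similar covariate distributions, and they accept that individual pairs differ. Fine balance (Rosenbaum, Ross and Silber 2007) and cardinality matching (Zubizarreta, Paredes and Rosenbaum 2014) impose balance separately from pairing. The resulting pairs depend on the treatment assignments in a complicated way, so they are not a paired experiment even without unmeasured confounding (Pashley, Basse and Miratrix 2021).

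Several lines of work address inexact matching. At $\Gamma=1$, the bias of the mean difference is the imbalance of the regression function. Its size has been studied for optimal matching (S\"avje 2022; Guo and Rothenh\"ausler 2023) and for matching under balance constraints (Wang and Zubizarreta 2023). Jin (2026) showed that the paired test after optimal quadratic matching is valid for up to three covariates under smoothness conditions, and can fail for four. Pimentel and Huang (2024) and Pimentel and Yu (2024) change the reference distribution using estimated propensity scores. Yadlowsky et al.\ (2022) dispense with matching and estimate nuisance functions under Rosenbaum's model.

The closest work is that of Li (2024), who conditions on all covariates and assignments and takes the outcomes as the source of randomness. Any outcome-blind algorithm is then allowed. However, the bias in each pair becomes a product of confounding strength and matching quality. The second factor must be either absorbed into the sensitivity parameter or estimated from an external sample. Li also leaves open covariate adjustment within the matched sample and inference for average effects.

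In this paper we adopt Li's conditioning and show that, for the mean difference, matching quality need be neither bounded nor estimated. The expected contribution of a pair to the sensitivity analysis is at most $h(x)-h(x')$, where $x$ and $x'$ are its covariates and $h$ is the same function for every pair. These bounds cancel in a balanced design, however the units are paired. At $\Gamma=1$ this is linearity of expectation. For $\Gamma>1$ the analysis is nonlinear and depends on the pairing, and the cancellation rests on the particular form of Rosenbaum's bound.

We deduce that balance is necessary and sufficient for validity (Theorem \ref{thm:iff}), bound the size at the true $\Gamma$ (Theorem \ref{thm:size}), and identify the statistics that balance protects (Theorem \ref{thm:stat}). We then treat multiple controls (Theorem \ref{thm:set}) and answer Li's two questions for balanced pairs (Theorems \ref{thm:ate} and \ref{thm:adj}). All proofs are in the supplementary material.

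\section{Notation, Framework and Assumptions}

\subsection{Data prior to matching and the sensitivity model}

Unit $\ell\in\{1,\ldots,N\}$ has potential outcomes $Y_\ell^1$ and $Y_\ell^0$, covariates $X_\ell\in\mathbb{R}^d$, treatment $Z_\ell\in\{0,1\}$ and observed outcome $Y_\ell=Y_\ell^{Z_\ell}$. The following assumption is in force throughout.

\begin{assumption}\label{a:iid}
The vectors $(Y_\ell^1,Y_\ell^0,X_\ell,Z_\ell)$ are independent copies of $(Y^1,Y^0,X,Z)$.
\end{assumption}

Rosenbaum's model states that, for an unobserved $U\in[0,1]$ and an arbitrary function $\kappa$,
\begin{equation}\label{eq:ros}
\mathrm{logit}\,\Pr(Z=1\mid X,U,Y^1,Y^0)=\kappa(X)+U\log\Gamma .
\end{equation}
Let $P_z(\cdot\mid x)$ be the law of $Y^0$ given $X=x$ and $Z=z$. We need only the following consequence of \eqref{eq:ros} and Bayes' rule.

\begin{assumption}\label{a:gamma}
$P_1(A\mid x)P_0(A'\mid x)\le\Gamma P_0(A\mid x)P_1(A'\mid x)$ for all $x$ and all Borel sets $A,A'$.
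\end{assumption}

Thus $\Gamma\ge1$ compares units with the same covariates. It describes the population and does not involve the matching.

Write $S_z(t\mid x)=P_z((t,\infty)\mid x)$, and let $Q(\cdot\mid x)$ be the quantile function of $P_0(\cdot\mid x)$. For $a\in[0,1]$ and $\Lambda\ge1$, put
\[
\varphi_\Lambda(a)=\frac{\Lambda a}{1+(\Lambda-1)a},\qquad \varphi=\varphi_\Gamma,\qquad w(a)=1+(\Gamma-1)a .
\]
Taking $A=(t,\infty)$ and $A'=(-\infty,t]$ in Assumption \ref{a:gamma} gives
\begin{equation}\label{eq:dom}
S_1(t\mid x)\le\varphi\{S_0(t\mid x)\}.
\end{equation}

\subsection{Matching and covariate balance}

Let $\G$ be generated by all the $(X_\ell,Z_\ell)$ and by a random seed independent of the data. A matching algorithm is any $\G$-measurable rule that returns $I$ disjoint sets of a fixed size $n\ge2$. In set $i$, unit $i1$ is treated and units $i2,\ldots,in$ are controls. We write $\Pr_*$, $\E_*$ and $\Var_*$ for operations conditional on $\G$. As in Li (2024), the matched units are conditionally independent, and $Y^0_{ij}$ has law $P_{Z_{ij}}(\cdot\mid X_{ij})$.

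The imbalance of a function $f$ is
\[
\B(f)=\frac1I\sum_{i=1}^I\Big\{f(X_{i1})-\frac1{n-1}\sum_{j=2}^nf(X_{ij})\Big\}.
\]
It depends on which units are selected and not on how they are grouped. An algorithm is \emph{balanced} if $\B(f)\to0$ in probability, as $N\to\infty$, for each bounded Lipschitz $f$. No rate is required. Our limit theorems also assume that the algorithm does not discard almost all of the sample.

\begin{condition}\label{c:ret}
$\Pr(I\ge\eta N)\to1$ for some $\eta>0$.
\end{condition}

An algorithm whose average within-set distance vanishes is balanced. Under Condition \ref{c:ret}, so is one that makes $\B(f_k)$ vanish for each member of a sequence with dense span in $L^1(X)$; see the proof of Lemma \ref{l:basic}(a). The second case covers cardinality matching with a growing list of constraints, followed by any pairing.

\subsection{Hypothesis testing and the sensitivity analysis}

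We first test $H_0:Y^1=Y^0$ against positive effects. A constant effect is handled by subtracting it from the treated outcomes. For pairs, let $D_i=Y_{i1}-Y_{i2}$. Rosenbaum's permutational $t$ analysis at a parameter $\Lambda\ge1$ reports
\begin{equation}\label{eq:p}
p_\Lambda=\Pr\Big(\sum_iV_i|D_i|\ge\sum_iD_i\ \Big|\ \text{data}\Big),
\end{equation}
where the $V_i$ are independent signs with $\Pr(V_i=1)=\Lambda/(1+\Lambda)$. For binary outcomes this is his bound for McNemar's test. We use $\Lambda$ for the value chosen by the analyst and $\Gamma$ for the value in Assumption \ref{a:gamma}.

With $y_\pm=\max(\pm y,0)$, the standardized deviate associated with \eqref{eq:p} is
\begin{equation}\label{eq:dev}
\frac{\sum_ig_\Lambda(D_i)}{(\Lambda\sum_iD_i^2)^{1/2}},\qquad\text{where } g_\Lambda(y)=y_+-\Lambda y_- .
\end{equation}

\section{Matched pair studies}

\subsection{Imbalance, matching quality and unmeasured confounding}

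Define
\begin{equation}\label{eq:h}
L(a)=\int_0^a\frac{\Gamma}{w(u)}\,du,\qquad h(x)=\int_0^1Q(u\mid x)L'(1-u)\,du .
\end{equation}
The prognostic function $h$ integrates the quantiles of the control outcome with weights in $[1,\Gamma]$. At $\Gamma=1$ it is the regression function. For pair $i$, abbreviate
\[
a=S_0(t\mid X_{i1}),\qquad b=S_1(t\mid X_{i1}),\qquad a'=S_0(t\mid X_{i2}).
\]

\begin{theorem}\label{thm:id}
Suppose that $H_0$ and Assumption \ref{a:gamma} hold and that the outcomes have finite means. For every pair,
\begin{equation}\label{eq:id}
\E_*g_\Gamma(D_i)=h(X_{i1})-h(X_{i2})-\Delta_{\mathrm mi}-\Delta_{\mathrm ui},
\end{equation}
where
\begin{align*}
\Delta_{\mathrm mi}&=\int\{L(a)-L(a')-L'(a)(a-a')\}\,dt\ \ge\ \frac{\Gamma-1}{2\Gamma}\int(a-a')^2\,dt,\\
\Delta_{\mathrm ui}&=\int w(a')\{\varphi(a)-b\}\,dt\ \ge\ 0 .
\end{align*}
In particular, $I^{-1}\sum_i\E_*g_\Gamma(D_i)\le\B(h)$ for every pairing.
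\end{theorem}

The term $\Delta_{\mathrm mi}$ measures mismatch within the pair. The term $\Delta_{\mathrm ui}$ measures how far the confounding falls short of the bound \eqref{eq:dom}. Both work against rejection. A single pair can be biased by far more than $\Gamma$, but its excess is accounted for by $h(X_{i1})-h(X_{i2})$, and these differences add up to the imbalance.

\subsection{Balance is necessary and sufficient}

Fix the law of $(X,Z)$. Call a conditional law of the outcomes \emph{$\Gamma$-null} if $H_0$ and Assumption \ref{a:gamma} hold, $\E(Y^0)^2<\infty$, and $P_0(\cdot\mid X)$ is almost surely not a point mass.

\begin{theorem}\label{thm:iff}
For any law of $(X,Z)$ and any pair matching algorithm satisfying Condition \ref{c:ret}, the following are equivalent.
\begin{itemize}
\item[(i)] The algorithm is balanced.
\item[(ii)] For all $\Lambda>\Gamma\ge1$ and every $\Gamma$-null law, $p_\Lambda\to1$ in probability.
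\item[(iii)] There is a $\Gamma\ge1$ such that $\limsup_N\Pr(p_\Lambda\le\alpha)\le\alpha$ for all $\Lambda>\Gamma$, all $\alpha\in(0,1)$ and every $\Gamma$-null law with binary outcomes.
\end{itemize}
Under (i), the conclusion of (ii) also holds at $\Lambda=\Gamma>1$ whenever $P_0(\cdot\mid X)$ almost surely has at least three support points.
\end{theorem}

Hence, in a balanced study with no treatment effect, the largest parameter at which the analysis rejects is asymptotically at most the true $\Gamma$. The conclusion holds in every dimension, and the outcome law need only be measurable in $x$. Conversely, every unbalanced algorithm overstates robustness for some outcome law, at every $\Gamma$.

The theorem separates two known failures of the paired test. A bias that vanishes too slowly, as in Jin (2026), is covered by any $\Lambda>1$. A local shortage of controls, as in S\"avje (2022) and in the simulation of Li (2024), rules out balance for every algorithm that keeps all treated units.

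\subsection{Validity at the true sensitivity parameter}

We next take $\Lambda=\Gamma$ and give a bound that is uniform over designs and outcome laws. It includes binary outcomes, for which Rosenbaum's bound can be attained.

\begin{condition}\label{c:mom}
$\E_*Y_{ij}^4\le M$ for all matched units, and $I^{-1}\sum_i\Var_*(D_i)\ge\sigma^2>0$.
\end{condition}

\begin{theorem}\label{thm:size}
Suppose that $H_0$ and Assumption \ref{a:gamma} hold, and let $\alpha\in(0,1/2)$. For every realized paired design satisfying Condition \ref{c:mom},
\[
\Pr_*(p_\Gamma\le\alpha)\le\alpha+C\big\{I^{-1/5}+I^{1/2}\B(h)_+\big\},
\]
where $C$ depends only on $(\Gamma,\alpha,M,\sigma)$.
\end{theorem}

Theorem \ref{thm:id} alone does not imply this, because the variance used in \eqref{eq:dev} can be smaller than the true variance. The proof shows that a deficit in variance forces $\Delta_{\mathrm mi}+\Delta_{\mathrm ui}$ to be large enough to compensate.

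\begin{example}[Balance of means]
Suppose that $Q(u\mid x)=\beta(u)^\top f(x)$ for a vector of features $f$. This includes linear location-scale models with any error law. If the matched groups have equal feature means, then $\B(h)=0$ for every $\Gamma$. The size is then at most $\alpha+CI^{-1/5}$, whatever the number of features, the propensity score and the pairing. Without the model, the same design has $|\B(h)|\le2\inf_\beta\|h-\beta^\top f\|_\infty$.
\end{example}

For bounded outcomes, a more conservative $p$-value removes the error term. The next result combines Theorem \ref{thm:id} with an inequality of Ming et al.\ (2026).

\begin{corollary}\label{cor:finite}
Suppose that $H_0$ and Assumption \ref{a:gamma} hold, that $Y\in[0,1]$, and that $\B(h)\le\delta$ for a $\G$-measurable $\delta\ge0$. Let
\[
\bar p=\Big[\sup_{0\le\lambda\le1}\prod_{i=1}^I\Big\{1+\lambda\,\frac{g_\Gamma(D_i)-\delta}{\Gamma+\delta}\Big\}\Big]^{-1}.
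\]
Then $\Pr_*(\bar p\le\alpha)\le\alpha$ for every $I$ and every $\alpha\in(0,1)$.
\end{corollary}

For binary outcomes and $\delta=0$, $\bar p$ is the Chernoff bound on Rosenbaum's binomial tail.

\subsection{The test statistics that balance protects}

Other paired analyses replace $D_i$ in \eqref{eq:p} by a signed score. Assumption \ref{a:gamma} passes from $Y^0$ to $q(Y^0)$ for any fixed measurable $q$. The preceding results therefore cover scores $q(Y_{i1})-q(Y_{i2})$, with the moment and nondegeneracy conditions imposed on $q(Y^0)$. No other fixed score has this protection.

Call a design \emph{perfectly balanced} if it satisfies Condition \ref{c:ret} and $\B(f)=0$ for all $f$.

\begin{theorem}\label{thm:stat}
In each case below there are a $1$-null population and a perfectly balanced design under which the $p$-value at $\Lambda$ tends to zero in probability.
\begin{itemize}
\item[(a)] The score is $\psi(Y_{i1},Y_{i2})$, where $\psi$ is antisymmetric and not of the form $q(y)-q(y')$, and $\Lambda>1$ is sufficiently close to one.
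\item[(b)] The parameter $\Lambda\ge1$ is arbitrary. The score is either Wilcoxon's signed rank or $\psi(D_i/s)$, where $s$ is the median of the $|D_i|$ and $\psi$ is odd, bounded, nondecreasing and positive on $(0,\infty)$.
\end{itemize}
\end{theorem}

Part (b) includes the sign test and Huber's statistic. Its source is the familiar nontransitivity of pairwise comparisons. When only balance has been secured, outliers should be handled by transforming the outcomes before taking differences.

\section{Matched set studies}\label{sec:set}

Now let $n\ge2$ be arbitrary, and let $m_i(t)$ count the outcomes in set $i$ that exceed $t$. Given the data, let $\widetilde Y_1,\ldots,\widetilde Y_I$ be independent, with survival functions $\varphi_\Lambda\{m_i(t)/n\}$. Define
\begin{equation}\label{eq:pset}
p_\Lambda=\Pr\Big(\sum_i\widetilde Y_i\ge\sum_iY_{i1}\ \Big|\ \text{data}\Big),\qquad
T_i(\Lambda)=Y_{i1}-\E(\widetilde Y_i\mid\text{data}).
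\end{equation}
For pairs this is \eqref{eq:p}, and $T_i(\Lambda)=g_\Lambda(D_i)/(1+\Lambda)$. For binary outcomes it is the Mantel--Haenszel sensitivity analysis of Rosenbaum (1988). In general, $\widetilde Y_i$ stochastically dominates every distribution that Rosenbaum's model allows for the treated outcome in an exactly matched set. It can therefore be more conservative than the separable approximation of Gastwirth, Krieger and Rosenbaum (2000).

Let $\theta(m)=\varphi\{(m+1)/n\}-\varphi(m/n)$, and define
\[
A(u)=1-\E\,\theta\{\mathrm{Bin}(n-1,u)\},\qquad L_n(a)=\int_0^aA(u)\varphi'(u)\,du .
\]
Let $h_n$ be given by \eqref{eq:h} with $L_n$ in place of $L$, so that $h_2=h/(1+\Gamma)$. Finally, let
\[
\xi(x)=\int[\varphi\{S_0(t\mid x)\}-S_1(t\mid x)]\,dt\ge0 .
\]

\begin{theorem}\label{thm:set}
(a) Under the assumptions of Theorem \ref{thm:id}, every matched set satisfies
\begin{equation}\label{eq:set}
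\E_*T_i(\Gamma)\le h_n(X_{i1})-\frac1{n-1}\sum_{j=2}^nh_n(X_{ij})-\{1-\varphi(1/n)\}\,\xi(X_{i1}).
\end{equation}
(b) Theorem \ref{thm:iff} holds for sets of size $n$, with the $p$-value in \eqref{eq:pset}.
\end{theorem}

The controls in a set need not resemble the treated unit or one another.

\section{Extensions}

\subsection{Average treatment effects}

We return to pairs and allow arbitrary heterogeneity of effects. Let $\bar\tau=(2I)^{-1}\sum_{i,j}(Y_{ij}^1-Y_{ij}^0)$ be the average effect in the matched sample. Fogarty (2020) studied this quantity when assignments are independent across pairs and biased by at most $\Gamma$, as they are after exact matching. He showed that a studentized analysis at $\Gamma$ is asymptotically valid, and that the unstudentized analysis is valid at any $\Lambda>\Gamma$.

Under balance alone the threshold is strictly larger. Set $\Lambda^*(1)=1$ and, for $\Gamma>1$,
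\begin{equation}\label{eq:star}
\Lambda^*=\Lambda^*(\Gamma)=\max_{1\le s\le\sqrt\Gamma}\ \frac{(\Gamma-s)^2}{(s-1)^2+2\,\dfrac{\Gamma-1}{\Gamma+1}\,\dfrac{\Gamma-s^2}{s}} .
\end{equation}
Let $\mu(x)=\E(Y^1\mid X=x,Z=0)+\E(Y^0\mid X=x,Z=1)$, and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal law.

\begin{theorem}\label{thm:ate}
Consider populations in which both potential outcomes satisfy Assumption \ref{a:gamma}, have finite second moments, and are almost surely nondegenerate given $(X,Z)$. Let $\alpha\in(0,1/2)$.
\begin{itemize}
\item[(a)] If $\Lambda>\Lambda^*$, then $\Pr(\bar\tau\le0,\ p_\Lambda\le\alpha)\to0$ for every balanced algorithm satisfying Condition \ref{c:ret}.
\item[(b)] For every realized design satisfying Condition \ref{c:mom} and $\E_*\bar\tau\le0$,
\[
\Pr_*\Big[\sum_ig_{\Lambda^*}(D_i)\ge z_\alpha\Big\{\sum_ig_{\Lambda^*}(D_i)^2\Big\}^{1/2}\Big]\le\alpha+C\big\{I^{-1/5}+I^{1/2}\B(\mu)_+\big\},
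\]
where $C$ depends only on $(\Gamma,\alpha,M,\sigma)$.
\item[(c)] If $1\le\Lambda<\Lambda^*$, there are a binary population of this kind satisfying \eqref{eq:ros} and a perfectly balanced design for which, in probability, $\bar\tau$ has a negative limit and $p_\Lambda\to0$.
\end{itemize}
Moreover, $\Lambda^*(\Gamma)>\Gamma$ for $\Gamma>1$, and $\Lambda^*(\Gamma)\sim\Gamma^{4/3}/3$ as $\Gamma\to\infty$.
\end{theorem}

Arbitrary pairing alone requires no inflation of $\Gamma$, by Theorem \ref{thm:iff}. Heterogeneity alone requires none, by Fogarty's result. Together they require exactly $\Lambda^*(\Gamma)$.

\subsection{Covariate adjustment}

Rosenbaum (2002) recommended analyzing residuals from a regression fitted to the matched units. Li (2024) noted that this is hard to justify when the randomness comes from the outcomes, and used an external sample instead. In a balanced design no external sample is needed, and the fitting method can be arbitrary.

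Let $f_1,\ldots,f_r$ be features chosen without the outcomes. Let $\mathcal F$ consist of the functions $f$ in their span with $\max_{ij}|f(X_{ij})|\le K$. Write $p_\Gamma(f)$ for \eqref{eq:p} computed from the residuals $Y_{ij}-f(X_{ij})$.

\begin{theorem}\label{thm:adj}
Under the assumptions of Theorem \ref{thm:size},
\[
\Pr_*\{p_\Gamma(f)\le\alpha\text{ for some }f\in\mathcal F\}\le\alpha+C\Big[I^{-1/5}+\Big(\frac{r^2}{I}\Big)^{1/6}+I^{1/2}\sup_{f\in\mathcal F}\B\{h-L(1)f\}_+\Big],
\]
where $C$ depends only on $(\Gamma,\alpha,M,\sigma,K)$.
\end{theorem}

If the design equates the means of the features, the last term reduces to that in Theorem \ref{thm:size}. With $r=o(I^{1/2})$, the analyst may then inspect the outcomes and report the most favorable adjustment in $\mathcal F$, with no correction for the search.

\section{Numerical illustration}

The figures in this section are direct evaluations of formulas. Let $X$ have three levels, with control success probabilities $0.1$, $0.5$ and $0.9$. Suppose that there is no treatment effect and that confounding doubles the odds of success among treated units, so that $\Gamma=2$. Take equally many treated and control units at each level. Each permutation of the levels defines a perfectly balanced pairing.

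Table \ref{t:pair} compares two quantities. The first is the largest pairwise bias, which a pair-by-pair argument must use as the sensitivity parameter. The second is the ratio of the expected numbers of discordant pairs of the two kinds. In large samples, McNemar's analysis rejects for $\Lambda$ below this ratio and does not reject above it. The first quantity reaches $162$, while the second never exceeds the true $\Gamma$.

\begin{table}[ht]
\centering
\caption{Six balanced pairings in a population with $\Gamma=2$.}\label{t:pair}
\begin{tabular}{lcccccc}
\toprule
Control levels for treated levels $1,2,3$ & 123 & 132 & 213 & 231 & 312 & 321\\
\midrule
Largest pairwise bias & 2 & 18 & 18 & 162 & 40.5 & 162\\
Ratio of expected discordant counts & 2.00 & 1.72 & 1.60 & 1.41 & 1.37 & 1.33\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{t:star} evaluates \eqref{eq:star}. For moderate $\Gamma$, a sensitivity analysis for the sharp null needs only a small correction to apply to the average effect.

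\begin{table}[ht]
\centering
\caption{The sharp parameter for the average effect under balance.}\label{t:star}
\begin{tabular}{lcccccc}
\toprule
$\Gamma$ & 1.5 & 2 & 3 & 4 & 5 & 10\\
\midrule
$\Lambda^*(\Gamma)$ & 1.503 & 2.017 & 3.090 & 4.222 & 5.406 & 11.957\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

For the mean difference, the selection of units determines whether the sensitivity analysis is valid, and the pairing can be chosen for power. This justifies, in the presence of unmeasured confounding, the two-stage strategy of Zubizarreta, Paredes and Rosenbaum (2014).

Our results treat the outcomes as random and do not cover fixed potential outcomes. The rates in Theorems \ref{thm:size} and \ref{thm:adj} are not claimed to be optimal. We have not treated variable set sizes, or the separable approximation for nonbinary outcomes with several controls.

\section*{References}
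{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Fogarty, C. B. (2020). Studentized sensitivity analysis for the sample average treatment effect in paired observational studies. \emph{J. Amer. Statist. Assoc.} 115, 1518--1530.

Gastwirth, J. L., Krieger, A. M. and Rosenbaum, P. R. (2000). Asymptotic separability in sensitivity analysis. \emph{J. R. Statist. Soc. B} 62, 545--555.

Guo, K. and Rothenh\"ausler, D. (2023). On the statistical role of inexact matching in observational studies. \emph{Biometrika} 110, 631--644.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27, 713--721.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Li, X. (2024). Sensitivity analysis for observational studies with flexible matched designs. arXiv:2411.10623.

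Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

Pashley, N. E., Basse, G. W. and Miratrix, L. W. (2021). Conditional as-if analyses in randomized experiments. \emph{J. Causal Inference} 9, 264--284.

Pimentel, S. D. and Huang, Y. (2024). Covariate-adaptive randomization inference in matched designs. \emph{J. R. Statist. Soc. B} 86, 1312--1338.

Pimentel, S. D. and Yu, R. (2024). Re-evaluating the impact of hormone replacement therapy on heart disease using match-adaptive randomization inference. arXiv:2403.01330.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. \emph{Biometrika} 74, 13--26.

Rosenbaum, P. R. (1988). Sensitivity analysis for matching with multiple controls. \emph{Biometrika} 75, 577--581.

Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. \emph{Statist. Sci.} 17, 286--327.

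Rosenbaum, P. R. (2007). Sensitivity analysis for m-estimates, tests, and confidence intervals in matched observational studies. \emph{Biometrics} 63, 456--464.

Rosenbaum, P. R., Ross, R. N. and Silber, J. H. (2007). Minimum distance matched sampling with fine balance in an observational study of treatment for ovarian cancer. \emph{J. Amer. Statist. Assoc.} 102, 75--83.

S\"avje, F. (2022). On the inconsistency of matching without replacement. \emph{Biometrika} 109, 551--558.

Wang, Y. and Zubizarreta, J. R. (2023). Large sample properties of matching for balance. \emph{Statist. Sinica} 33, 1789--1808.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J. and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. \emph{Ann. Statist.} 50, 2587--2615.

Zubizarreta, J. R., Paredes, R. D. and Rosenbaum, P. R. (2014). Matching for balance, pairing for heterogeneity in an observational study of the effectiveness of for-profit and not-for-profit high schools in Chile. \emph{Ann. Appl. Statist.} 8, 204--231.

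}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}\bf\LARGE Supplementary Material\end{center}

\section{Preliminaries}

Taking $A$ or $A'$ equal to $\mathbb R$ in Assumption \ref{a:gamma} gives $P_1\le\Gamma P_0$ and $P_0\le\Gamma P_1$ at each $x$. Since $L'$ and $L_n'$ lie in $[0,\Gamma]$, it follows that $\E|h(X)|$ and $\E|h_n(X)|$ are at most $\Gamma^2\E|Y^0|$. In the same way, $\mu(X)$ is integrable in the setting of Theorem \ref{thm:ate}. By the monotone class theorem, Assumption \ref{a:gamma} also gives
\begin{equation}\label{eq:prod}
P_1\otimes P_0\le\Gamma\,P_0\otimes P_1\quad\text{as measures on }\mathbb R^2 .
\end{equation}

We use the notation of \S\ref{sec:set} for all $n\ge2$. Let $R_i$ be the range of the outcomes in set $i$. Then
\begin{equation}\label{eq:T}
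T_i(\Lambda)=\int\big[1\{Y_{i1}>t\}-\varphi_\Lambda\{m_i(t)/n\}\big]\,dt .
\end{equation}
For $0<u<1$ we have $0<\partial\varphi_\Lambda(u)/\partial\Lambda\le1$. Hence, for $\Lambda>\Lambda'\ge1$, there is a constant $c>0$ with
\begin{equation}\label{eq:mono}
cR_i\le T_i(\Lambda')-T_i(\Lambda)\le(\Lambda-\Lambda')R_i .
\end{equation}

\begin{lemma}\label{l:basic}
Suppose that Condition \ref{c:ret} holds and that both potential outcomes have finite second moments. The following hold, with all limits in probability.
\begin{itemize}
\item[(a)] If the algorithm is balanced and $\E|f(X)|<\infty$, then $\B(f)\to0$.
\item[(b)] If $f(X)>0$ almost surely, there is a $c>0$ such that $I^{-1}\sum_if(X_{i1})\ge c$ with probability tending to one.
\item[(c)] $I^{-1}\sum_i\{T_i(\Lambda)-\E_*T_i(\Lambda)\}\to0$ and, for pairs, $\bar\tau-\E_*\bar\tau\to0$.
\item[(d)] Let $c>0$. If $I^{-1}\sum_i\E_*T_i(\Lambda)\le-c$ on events $E_N$, then $(1-p_\Lambda)1_{E_N}\to0$. If this average is at least $c$ on $E_N$, then $p_\Lambda1_{E_N}\to0$.
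\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $\epsilon>0$, choose a bounded Lipschitz $f_0$ with $\E|f(X)-f_0(X)|<\epsilon$. No unit is used twice, so $|\B(f-f_0)|\le I^{-1}\sum_{\ell=1}^N|f-f_0|(X_\ell)$. This is at most $\epsilon/\eta$ with probability tending to one, and $\B(f_0)\to0$.

(b) Choose $c>0$ with $\Pr\{f(X)<2c\}<\eta/4$. With probability tending to one, at most $\eta N/2\le I/2$ units have $f(X_\ell)<2c$.

(c) The sets are conditionally independent, and $|T_i(\Lambda)|\le R_i$. Both conditional variances are therefore at most a constant times $I^{-2}\sum_\ell\E_*\{(Y_\ell^1)^2+(Y_\ell^0)^2\}=O_\Pr(N^{-1})$.

(d) Given the data, $p_\Lambda$ is the probability that a centered variable with variance at most $\sum_iR_i^2=O_\Pr(N)$ is at least $\sum_iT_i(\Lambda)$. Apply (c) and Chebyshev's inequality.
\end{proof}

\section{Technical details for matched pair studies}

\subsection{Proof of Theorem \ref{thm:id}}

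We have $(D_i)_+=\int1\{Y_{i2}\le t<Y_{i1}\}\,dt$, and similarly for $(D_i)_-$. Conditional independence gives
\begin{equation}\label{eq:layer}
\E_*g_\Gamma(D_i)=\int\{b(1-a')-\Gamma(1-b)a'\}\,dt=\int w(a')\{b-\varphi(a')\}\,dt .
\end{equation}
Since $\varphi(a)-\varphi(a')=\Gamma(a-a')/\{w(a)w(a')\}$, the integrand is
\begin{equation}\label{eq:key}
w(a')\{b-\varphi(a')\}=L'(a)(a-a')-w(a')\{\varphi(a)-b\}.
\end{equation}
The event $Q(u\mid x)>t$ is the event $u>1-S_0(t\mid x)$, so $\int_0^11\{Q(u\mid x)>t\}L'(1-u)\,du=L\{S_0(t\mid x)\}$. By Fubini's theorem,
\begin{equation}\label{eq:hdiff}
h(x)-h(x')=\int\big[L\{S_0(t\mid x)\}-L\{S_0(t\mid x')\}\big]\,dt .
\end{equation}
Equations \eqref{eq:layer}--\eqref{eq:hdiff} give \eqref{eq:id}. The bound on $\Delta_{\mathrm mi}$ follows from Taylor's theorem and $-L''=\Gamma(\Gamma-1)/w^2\ge(\Gamma-1)/\Gamma$. The bound on $\Delta_{\mathrm ui}$ follows from \eqref{eq:dom}. \qed

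\medskip
The proof uses Assumption \ref{a:gamma} only at $X_{i1}$. The control outcome may have any law with a finite mean, and shifting that law by $v$ adds $L(1)v$ to $h(X_{i2})$.

\subsection{Proof of Theorem \ref{thm:iff}}\label{sec:pfiff}

We write the proof for general $n$. Let $\Psi(a_1,\ldots,a_n)$ be the mean of $T_i(\Gamma)$ when the outcomes are independent and binary, with success probabilities $\varphi(a_1),a_2,\ldots,a_n$. This function is smooth, and symmetric in its last $n-1$ arguments. We use two facts: inequality \eqref{eq:set}, and
\begin{equation}\label{eq:Psi}
\Psi(a,\ldots,a)=0\ \text{ for all }a,\qquad c_1:=\partial_1\Psi(\tfrac12,\ldots,\tfrac12)>0 .
\end{equation}
For pairs, \eqref{eq:set} follows from Theorem \ref{thm:id} and $\Delta_{\mathrm ui}\ge\xi(X_{i1})$. Also \eqref{eq:key} gives $\Psi(a,a')=L'(a)(a-a')/(1+\Gamma)$, which implies \eqref{eq:Psi}.

\emph{(i) implies (ii).} By \eqref{eq:set} and Lemma \ref{l:basic}(a),
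\[
I^{-1}\sum_i\E_*T_i(\Gamma)\le\B(h_n)=o_\Pr(1).
\]
Conditioning on $Y_{i2}$ shows that $\E_*R_i\ge\inf_{y'}\int|y-y'|\,P_1(dy\mid X_{i1})$. The right side is an almost surely positive function of $X_{i1}$, because $P_1$ and $P_0$ have the same support. By \eqref{eq:mono} and Lemma \ref{l:basic}(b), $I^{-1}\sum_i\E_*T_i(\Lambda)$ is below a negative constant with probability tending to one. Lemma \ref{l:basic}(d) gives $p_\Lambda\to1$.

\emph{The case $\Lambda=\Gamma>1$.} By \eqref{eq:set} and Lemma \ref{l:basic}, it suffices to show that $\xi(x)>0$ when $P_0(\cdot\mid x)$ has three support points. Suppress $x$ and suppose that $\xi=0$. By right continuity, $S_1=\varphi(S_0)$ everywhere. Choose $s<t$ with $1>S_0(s)>S_0(t)>0$. For $A=(t,\infty)$ and $A'=(-\infty,s]$,
\[
\frac{P_1(A)P_0(A')}{P_0(A)P_1(A')}=\Gamma\,\frac{w\{S_0(s)\}}{w\{S_0(t)\}}>\Gamma,
\]
which contradicts Assumption \ref{a:gamma}.

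\emph{(ii) implies (iii).} This is immediate.

\emph{(iii) implies (i).} Suppose that the algorithm is not balanced. There are $f$ with $|f|\le1$ and $\delta\in(0,1)$ such that $\Pr\{\B(f)>\delta\}>\delta$ along a subsequence. Fix any $\Gamma\ge1$. For $0<\epsilon\le1/4$, let $a(x)=1/2+\epsilon f(x)$. Let $Y^1=Y^0$ be binary, with success probability $a(x)$ among controls and $\varphi\{a(x)\}$ among treated units. This law is $\Gamma$-null, and its choice does not affect the design.

By \eqref{eq:Psi} and symmetry, the gradient of $\Psi$ at $(\frac12,\ldots,\frac12)$ has first entry $c_1$ and remaining entries $-c_1/(n-1)$. Taylor's theorem and \eqref{eq:mono} give
\[
I^{-1}\sum_i\E_*T_i(\Lambda)\ge c_1\epsilon\,\B(f)-C\epsilon^2-(\Lambda-\Gamma),
\]
with $C$ depending only on $(n,\Gamma)$. Choose $\epsilon$, and then $\Lambda>\Gamma$, so that $c_1\epsilon\delta-C\epsilon^2-(\Lambda-\Gamma)>0$. Lemma \ref{l:basic}(d) gives $\limsup_N\Pr(p_\Lambda\le\alpha)\ge\delta$ for every $\alpha>0$. Taking $\alpha<\delta$ contradicts (iii). \qed

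\subsection{A variance comparison}

In this subsection and the next, $g=g_\Gamma$, and positive constants $c$ and $C$ depend only on $(\Gamma,\alpha,M,\sigma,K)$.

\begin{lemma}\label{l:var}
Consider one pair as in Theorem \ref{thm:id}, with an arbitrary control law, and suppose that both outcomes have fourth moments at most $C$. Put $\Delta=\Delta_{\mathrm m}+\Delta_{\mathrm u}$. Then $\Delta\le C$ and
\[
\Var_*\,g(D)\le\Gamma\,\E_*D^2+C\Delta^{2/7}.
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:id}. Let $k(y)=\Gamma y_-^2-y_+^2$, so that $g(y)^2=\Gamma y^2+(\Gamma-1)k(y)$. We may assume $\Gamma>1$, and it suffices to prove $\E_*k(D)\le C\Delta^{2/7}$.

Write $Y_1$ for the treated outcome. Draw an independent $Y^\circ$ from the control law at the treated unit's covariates, and let $D^\circ=Y_1-Y^\circ$. The fourth moment of $Y^\circ$ is bounded because $P_0\le\Gamma P_1$.

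By \eqref{eq:prod}, $\nu=\Gamma\,\mathrm{Law}(-D^\circ)-\mathrm{Law}(D^\circ)$, restricted to $(0,\infty)$, is a nonnegative measure. Applying \eqref{eq:layer} with $a'=a$ gives
\[
\int y\,d\nu=-\E_*g(D^\circ)=\int w(a)\{\varphi(a)-b\}\,dt\le\Gamma\Delta_{\mathrm u}.
\]
By H\"older's inequality,
\[
\E_*k(D^\circ)=\int y^2\,d\nu\le\Big(\int y\,d\nu\Big)^{2/3}\Big(\int y^4\,d\nu\Big)^{1/3}\le C\Delta^{2/3}.
\]

Next let $\bar k(t)=\E_*k(Y_1-t)$. Then $|\bar k'(t)|\le C(1+|t|)$, and $|a-a'|\le Ct^{-4}$ by Markov's inequality. For $R\ge1$, use the Cauchy--Schwarz inequality on $[-R,R]$ and the lower bound on $\Delta_{\mathrm m}$ to obtain
\[
|\E_*k(D)-\E_*k(D^\circ)|=\Big|\int\bar k'(t)(a'-a)\,dt\Big|\le CR^{3/2}\Delta^{1/2}+CR^{-2}.
\]
Take $R=\max(1,\Delta^{-1/7})$, or let $R\to\infty$ if $\Delta=0$. Since $\Delta\le C$, both bounds are at most $C\Delta^{2/7}$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:size} and \ref{thm:adj}}

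Theorem \ref{thm:size} is the case $r=0$ of Theorem \ref{thm:adj}. Condition on $\G$ and put
\[
\epsilon=I^{-1/5}+(r^2/I)^{1/6},\qquad\beta=\sup_{f\in\mathcal F}\B\{h-L(1)f\}_+ .
\]
We may assume that $\epsilon$ is below a small constant, since the bound is otherwise trivial. We use the Berry--Esseen theorem in the following form: the distribution function of a standardized sum of independent centered variables $W_i$ is uniformly within an absolute constant times $\sum_i\E|W_i|^3/(\sum_i\E W_i^2)^{3/2}$ of the standard normal one.

Let $\mathcal V$ be the set of vectors with entries $v_i=f(X_{i1})-f(X_{i2})$, $f\in\mathcal F$. It is compact, lies in a subspace of dimension at most $r$, and has $|v_i|\le2K$. Let $\Pi$ be the orthogonal projection onto that subspace.

The adjusted difference $D_i(v)=D_i-v_i$ is obtained by shifting the control outcome by $v_i$. Let $\Delta(v)$ be the sum over pairs of the two nonnegative terms in \eqref{eq:id} after this shift. By the remark following the proof of Theorem \ref{thm:id},
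\begin{equation}\label{eq:mean}
\sum_i\E_*g\{D_i(v)\}=I\,\B\{h-L(1)f\}-\Delta(v)\le I\beta-\Delta(v).
\end{equation}
In particular, $\Delta(\cdot)$ is continuous. Let $v^0$ minimize it over $\mathcal V$. Define
\[
W(v)=\sum_i\big[g\{D_i(v)\}-\E_*g\{D_i(v)\}\big],\qquad s(v)^2=\Var_*W(v),\qquad \omega(v)^2=\Gamma\sum_i\E_*D_i(v)^2 .
\]
Both $s(v)^2$ and $\omega(v)^2$ lie in $[\sigma^2I,CI]$. For $s(v)^2$, the lower bound uses $|g(y)-g(y')|\ge|y-y'|$.

\medskip
\emph{Step 1: adjustments far from $v^0$ have large $\Delta(v)$.} We claim that
\begin{equation}\label{eq:curv}
(\Gamma-1)\|v-v^0\|^2\le C\Delta(v).
\end{equation}
Let $a_v'$ be the survival function of $Y_{i2}+v_i$. Choose $R$, depending only on $M$, with $\Pr_*(|Y_{i2}|\le R)\ge1/2$. The integral of $|a'_v-a'_{v^0}|$ over $[-R-2K,R+2K]$ is at least $|v_i-v_i^0|/2$. By the Cauchy--Schwarz inequality,
\[
(v_i-v_i^0)^2\le C\int(a_v'-a'_{v^0})^2\,dt\le2C\int\{(a-a_v')^2+(a-a_{v^0}')^2\}\,dt .
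\]
Multiply by $\Gamma-1$, apply the lower bound on $\Delta_{\mathrm mi}$, and sum over $i$. Since $\Delta(v^0)\le\Delta(v)$, this proves \eqref{eq:curv}.

\medskip
\emph{Step 2: searching over $v$ gains little.} We claim that, outside an event of probability at most $C\epsilon$,
\begin{equation}\label{eq:search}
W(v)\le W(v^0)+\tfrac12\Delta(v)+\epsilon I^{1/2}\qquad\text{for all }v\in\mathcal V .
\end{equation}
Because $g(y)=y-(\Gamma-1)y_-$, the difference $W(v)-W(v^0)$ is $-(\Gamma-1)$ times the centered sum of the variables $D_i(v)_--D_i(v^0)_-$. The claim is therefore trivial at $\Gamma=1$.

Let $\Gamma>1$. Each of these variables is a $1$-Lipschitz function of $v_i-v_i^0$ that vanishes at zero. Let $e$ be a vector of independent fair signs. The symmetrization and contraction inequalities (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12), each of which costs a factor two, give
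\[
\E_*\sup_{\|v-v^0\|\le R}|W(v)-W(v^0)|\le4(\Gamma-1)R\,\E\|\Pi e\|\le CRr^{1/2}\qquad(R>0).
\]
Put $\zeta=\epsilon I^{1/2}$. By \eqref{eq:curv}, a violation of \eqref{eq:search} requires $W(v)-W(v^0)>c\|v-v^0\|^2+\zeta$. Apply Markov's inequality on the ball $\|v-v^0\|^2\le\zeta$ and on each shell $4^k\zeta<\|v-v^0\|^2\le4^{k+1}\zeta$. The total probability is at most
\[
\frac{C(r\zeta)^{1/2}}{\zeta}+\sum_{k\ge0}\frac{C2^{k+1}(r\zeta)^{1/2}}{c\,4^k\zeta}\le C(r/\zeta)^{1/2}\le C\epsilon,
\]
where the last step uses $rI^{-1/2}\le\epsilon^3$.

\medskip
\emph{Step 3: the reference distribution.} We have
\[
\sum_i\{D_i(v)^2-\E_*D_i(v)^2\}=\sum_i(D_i^2-\E_*D_i^2)-2v^\top\Pi(D-\E_*D).
\]
The supremum over $\mathcal V$ of the absolute value has second moment at most $C(r+1)I$. It thus exceeds $\epsilon I$ with probability at most $C(r+1)/(\epsilon^2I)\le C\epsilon$. By Markov's inequality, $\sum_i|D_i|^3$ exceeds $\epsilon I^{3/2}$ with probability at most $CI^{-1/2}/\epsilon\le C\epsilon$.

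Outside these two events, $\sum_iD_i(v)^2\ge\sigma^2I/2$ and $\sum_i|D_i(v)|^3\le C\epsilon I^{3/2}$ for all $v$. Apply the Berry--Esseen theorem to the signs in \eqref{eq:p}. If $p_\Gamma(f)\le\alpha$, the deviate \eqref{eq:dev} is at least $z_\alpha-C\epsilon$, and hence
\begin{equation}\label{eq:rej}
\sum_ig\{D_i(v)\}\ge z_\alpha\,\omega(v)-C\epsilon I^{1/2}.
\end{equation}

\medskip
\emph{Step 4: the mean compensates for the variance.} Let $u=\Delta(v)/I\le C$. Lemma \ref{l:var} and Jensen's inequality give $s(v)^2\le\omega(v)^2+CIu^{2/7}$. The description of $W(v)-W(v^0)$ in Step 2 and \eqref{eq:curv} give
\[
s(v^0)\le s(v)+(\Gamma-1)\|v-v^0\|\le s(v)+C(Iu)^{1/2}.
\]
Since $\omega(v)^2\ge\sigma^2I$, it follows that $\omega(v)\ge s(v^0)-CI^{1/2}u^{2/7}$.

Combine this with \eqref{eq:mean}, \eqref{eq:search} and \eqref{eq:rej}. Outside an event of probability at most $C\epsilon$, rejection at any $v$ implies
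\[
W(v^0)\ge z_\alpha s(v^0)-I\beta-C\epsilon I^{1/2}+I^{1/2}\big(\tfrac12I^{1/2}u-Cu^{2/7}\big).
\]
Substituting $u=I^{-7/10}y$ shows that the last parenthesis is at least $-CI^{-1/5}$ for all $u\ge0$. Rejection therefore implies
\[
W(v^0)/s(v^0)\ge z_\alpha-C(\epsilon+I^{1/2}\beta).
\]
The vector $v^0$ is fixed given $\G$. By the Berry--Esseen theorem, this event has probability at most $\alpha+C(\epsilon+I^{1/2}\beta)$. \qed

\subsection{Proof of Corollary \ref{cor:finite}}

Ming et al.\ (2026, Theorem 5.2) prove the following. If $E_1,\ldots,E_I$ are independent and nonnegative, and the average of their means is at most one, then
\[
\Pr\Big\{\sup_{0\le\lambda\le1}\prod_i(1-\lambda+\lambda E_i)\ge1/\alpha\Big\}\le\alpha .
\]
Apply this conditionally on $\G$ to $E_i=\{\Gamma+g_\Gamma(D_i)\}/(\Gamma+\delta)$. These variables are nonnegative because $D_i\ge-1$. Their average mean is at most one by Theorem \ref{thm:id}. \qed

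\subsection{Proof of Theorem \ref{thm:stat}}

Let $X$ be uniform on $\{1,\ldots,m\}$, let $Y^1=Y^0$, and let $Z$ be a fair coin independent of $(X,Y^0)$. Take the same number of units from each of the $2m$ cells of $(X,Z)$, namely the smallest cell count. Pair the treated units at level $x$ with the controls at level $x-1$, modulo $m$. This design is perfectly balanced. For bounded scores $s_i$, Chebyshev's inequality shows that the $p$-value tends to zero if $I^{-1}\sum_ig_\Lambda(s_i)$ stays above a positive constant.

(a) If $\psi(y_2,y_1)+\psi(y_3,y_2)+\psi(y_1,y_3)$ always vanishes, then $\psi(y,y')=\psi(y,0)-\psi(y',0)$. So this sum is nonzero for some triple, and by antisymmetry we may take it to be positive. Take $m=3$. Let $Y^0=y_X$ with probability $1-\epsilon$, and otherwise draw $Y^0$ uniformly from the triple. The limit of $I^{-1}\sum_ig_\Lambda(s_i)$ is continuous in $(\epsilon,\Lambda)$ and positive at $(0,1)$. It remains positive for small $\epsilon>0$ and $\Lambda$ near one.

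(b) Take $m\ge3$, and let $Y^0$ be $X$ plus independent uniform noise on $[0,1/2]$. A fraction $1-1/m$ of the differences lie in $[1/2,3/2]$, and the rest are negative. In particular $s\le3/2$. For the score $\psi(D_i/s)$,
\[
I^{-1}\sum_ig_\Lambda(s_i)\ge(1-1/m)\psi(1/3)-\Lambda\sup\psi/m .
\]
For signed ranks divided by $I$, the corresponding lower bound is $(1-1/m)^2/2-\Lambda/m$. Both bounds are positive for large $m$. \qed

\section{Technical details for matched set studies}

\subsection{Proof of Theorem \ref{thm:set}}

With independent Bernoulli and binomial variables, define
\[
F(b,u)=b-\E\,\varphi\Big\{\frac{\mathrm{Ber}(b)+\mathrm{Bin}(n-1,u)}n\Big\}.
\]
This function is affine in $b$ with slope $A(u)$. Since $\varphi$ is increasing and concave, $\theta$ is positive and nonincreasing. Thus $A$ is nondecreasing and $1-\varphi(1/n)\le A\le1$.

Suppose that $b=\varphi(u)$ with $0<u<1$. Given that the total is $m$, the Bernoulli variable equals one with probability $\Gamma m/(\Gamma m+n-m)=\varphi(m/n)$. Hence $F\{\varphi(u),u\}=0$, and this also holds at $u=0$ and $u=1$. It follows that
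\begin{equation}\label{eq:F}
F(b,u)=A(u)\{b-\varphi(u)\}.
\end{equation}
Differentiating $F\{\varphi(u),u\}=0$ gives
\[
L_n'(u)=A(u)\varphi'(u)=(n-1)\,\E\,\theta\big[\mathrm{Ber}\{\varphi(u)\}+\mathrm{Bin}(n-2,u)\big].
\]
The argument of $\theta$ increases stochastically with $u$, so $L_n$ is concave.

Now fix $t$. Let $b=S_1(t\mid X_{i1})$ and $a_j=S_0(t\mid X_{ij})$, and let $\bar a$ be the average of $a_2,\ldots,a_n$. Hoeffding (1956, Theorem 3) shows that, among sums of a fixed number of independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function. Since $-\varphi$ is convex, the integrand of \eqref{eq:T} at $\Lambda=\Gamma$ has conditional mean at most
\[
F(b,\bar a)=A(\bar a)\{\varphi(a_1)-\varphi(\bar a)\}-A(\bar a)\{\varphi(a_1)-b\}.
\]
The function $A$ is nondecreasing, so for either ordering of $a_1$ and $\bar a$,
\[
A(\bar a)\{\varphi(a_1)-\varphi(\bar a)\}\le\int_{\bar a}^{a_1}A(u)\varphi'(u)\,du=L_n(a_1)-L_n(\bar a)\le L_n(a_1)-\frac1{n-1}\sum_{j=2}^nL_n(a_j).
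\]
The last step uses concavity. By \eqref{eq:dom}, the subtracted term is at least $\{1-\varphi(1/n)\}\{\varphi(a_1)-b\}$. Integrating over $t$, and using \eqref{eq:hdiff} with $L_n$ in place of $L$, proves (a).

For (b), note that $\Psi(a,u,\ldots,u)=F\{\varphi(a),u\}$, so \eqref{eq:F} implies \eqref{eq:Psi}. Both facts needed in \S\ref{sec:pfiff} therefore hold for every $n$. \qed

\section{Technical details for average treatment effects}

\subsection{A pointwise inequality}

For $a,b\in[0,1]$, let
\[
J_\Lambda(a,b)=b(1-a)-\Lambda(1-b)a,\qquad\rho(a,b)=b+\varphi^{-1}(b)-a-\varphi(a),\qquad c_\Lambda=\frac{\Lambda}{1+\Gamma}.
\]

\begin{lemma}\label{l:point}
$J_{\Lambda^*}\le c_{\Lambda^*}\rho$ on $[0,1]^2$. If $1\le\Lambda<\Lambda^*$, there is a point at which $J_\Lambda>c_\Lambda\rho>0$.
\end{lemma}

\begin{proof}
At $\Gamma=1$ the first claim is an identity and the second is vacuous. Let $\Gamma>1$, and put $w=1+(\Gamma-1)a$ and $v=1+(\Gamma-1)(1-b)$. These range over $[1,\Gamma]$. Direct calculation gives
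\[
J_\Gamma=\frac{\Gamma-wv}{\Gamma-1}=w\{b-\varphi(a)\}=v\{\varphi^{-1}(b)-a\},\qquad\rho=J_\Gamma\Big(\frac1w+\frac1v\Big).
\]
Also $J_\Lambda=J_\Gamma-(\Lambda-\Gamma)a(1-b)$. Thus $\Xi=(\Gamma-1)^2(c_\Lambda\rho-J_\Lambda)$ is the symmetric function
\[
\Xi(w,v)=(\Gamma-1)(\Gamma-wv)\Big(c_\Lambda\frac{w+v}{wv}-1\Big)+(\Lambda-\Gamma)(wv-w-v+1).
\]
For $\Lambda\ge\Gamma$ it is nonnegative on the boundary of $[1,\Gamma]^2$, because
\begin{align*}
\Xi(1,v)&=(\Gamma-1)(\Gamma-v)\{c_\Lambda(1+1/v)-1\}\ge0,\\
\Xi(w,\Gamma)&=(\Gamma-1)(w-1)\{\Lambda-c_\Lambda(1+\Gamma/w)\}\ge0 .
\end{align*}
On the diagonal,
\begin{equation}\label{eq:diag}
\Xi(s,s)=\Lambda\Big\{(s-1)^2+2\,\frac{\Gamma-1}{\Gamma+1}\,\frac{\Gamma-s^2}s\Big\}-(\Gamma-s)^2 .
\end{equation}

Take $\Lambda=\Lambda^*$. The choice $s=\sqrt\Gamma$ in \eqref{eq:star} shows that $\Lambda^*\ge\Gamma$. For a fixed product $wv$, the function $\Xi$ is affine in $w+v$. This sum is smallest on the diagonal and largest on the boundary. If $wv\le\Gamma$, then $\Xi\ge0$ at both ends, by \eqref{eq:star} and \eqref{eq:diag}. If $wv>\Gamma$, then $\Xi$ decreases in $w+v$, so its minimum is on the boundary. This proves the first claim.

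If $\Lambda<\Lambda^*$, then \eqref{eq:diag} is negative for some $s\in(1,\sqrt\Gamma)$. At that point $wv<\Gamma$, so $\rho>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ate}}

Let $S_z^y(t\mid x)$ and $\mu_z^y(x)$ be the survival function and mean of $Y^y$ given $X=x$ and $Z=z$. As in \eqref{eq:layer},
\[
\E_*g_\Lambda(D_i)=\int J_\Lambda\{S_0^0(t\mid X_{i2}),S_1^1(t\mid X_{i1})\}\,dt .
\]
Inequality \eqref{eq:dom}, applied to each potential outcome, gives $\varphi^{-1}(S_1^1)\le S_0^1$ and $\varphi(S_0^0)\ge S_1^0$. By Lemma \ref{l:point},
\[
\E_*g_{\Lambda^*}(D_i)\le c_{\Lambda^*}\{\mu_1^1(X_{i1})+\mu_0^1(X_{i1})-\mu_0^0(X_{i2})-\mu_1^0(X_{i2})\}.
\]
The expression in braces equals $\sum_j\E_*(Y_{ij}^1-Y_{ij}^0)+\mu(X_{i1})-\mu(X_{i2})$. Therefore
\begin{equation}\label{eq:atemean}
I^{-1}\sum_i\E_*g_{\Lambda^*}(D_i)\le c_{\Lambda^*}\{2\,\E_*\bar\tau+\B(\mu)\}.
\end{equation}

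\emph{Part (a).} By Lemma \ref{l:basic}(a) and (c), the right side of \eqref{eq:atemean} is $2c_{\Lambda^*}\bar\tau+o_\Pr(1)$. As in \S\ref{sec:pfiff}, nondegeneracy keeps $I^{-1}\sum_i\E_*R_i$ above a positive constant with probability tending to one. By \eqref{eq:mono}, $I^{-1}\sum_i\E_*T_i(\Lambda)$ is then below a negative constant on $\{\bar\tau\le0\}$, apart from an event of vanishing probability. Apply Lemma \ref{l:basic}(d).

\emph{Part (b).} Let $s^2=\sum_i\Var_*g_{\Lambda^*}(D_i)$, which lies in $[\sigma^2I,CI]$. By Chebyshev's inequality, $\sum_ig_{\Lambda^*}(D_i)^2\ge s^2-I^{4/5}$ outside an event of probability at most $CI^{-3/5}$. In that case, rejection and \eqref{eq:atemean} imply that the centered sum of the $g_{\Lambda^*}(D_i)$ is at least $z_\alpha s-CI^{3/10}-CI\B(\mu)_+$. The Berry--Esseen theorem gives the bound.

\emph{Part (c).} By Lemma \ref{l:point}, choose $(a_1,b_1)$ at which $J_\Lambda$ and $\rho$ take values $J_1>c_\Lambda\rho_1>0$. At $(a_2,b_2)=(a_2,0)$ their values are $J_2=-\Lambda a_2$ and $\rho_2=-a_2-\varphi(a_2)$. As $a_2\downarrow0$, $J_2/\rho_2\to c_\Lambda$. Fix $a_2>0$ with $J_2/\rho_2<J_1/\rho_1$. Choose probabilities $\pi_1+\pi_2=1$ with $\pi_2/\pi_1$ strictly between $\rho_1/|\rho_2|$ and $J_1/|J_2|$. Then
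\[
\pi_1\rho_1+\pi_2\rho_2<0<\pi_1J_1+\pi_2J_2 .
\]

Let $X=(k,l)$ with probability $\pi_k/2$, for $k\in\{1,2\}$ and $l\in\{0,1\}$. Let $Z$ be a fair coin independent of $X$. Define a binary $U$ and the potential outcomes by
\[
\begin{array}{cccc}
 & (Y^1,Y^0) & \Pr(U=1\mid X,Z=1) & \Pr(U=1\mid X,Z=0)\\[2pt]
l=1: & (U,0) & b_k & \varphi^{-1}(b_k)\\
l=0: & (0,U) & \varphi(a_k) & a_k
\end{array}
\]
Model \eqref{eq:ros} holds by Bayes' rule. For each $k$, take equally many units from the four cells of $(l,Z)$, namely the smallest of the four counts. Pair treated units at $(k,l)$ with controls at $(k,1-l)$. This design is perfectly balanced.

A pair whose treated unit has $l=1$ has $\E_*g_\Lambda(D_i)=J_k$, and every other pair has $D_i=0$. The expected effects of four units, one from each cell, add up to $\rho_k$. Hence, in probability,
\[
\bar\tau\to\tfrac14(\pi_1\rho_1+\pi_2\rho_2)<0,\qquad I^{-1}\sum_i\E_*g_\Lambda(D_i)\to\tfrac12(\pi_1J_1+\pi_2J_2)>0 .
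\]
Finally, flip each potential outcome independently with a small positive probability. This makes both outcomes nondegenerate, and it preserves \eqref{eq:ros} and the two strict inequalities. Lemma \ref{l:basic}(d) gives $p_\Lambda\to0$.

\emph{The size of $\Lambda^*$.} At $\Lambda=\Gamma>1$ we have $\Xi(s,s)=(\Gamma-1)(\Gamma-s^2)(2c_\Gamma/s-1)$. This is negative on the nonempty interval $2\Gamma/(1+\Gamma)<s<\sqrt\Gamma$, so $\Lambda^*>\Gamma$. As $\Gamma\to\infty$, uniformly in $s\in[1,\sqrt\Gamma]$, the numerator in \eqref{eq:star} is $\Gamma^2\{1+o(1)\}$ and the denominator is $(s^2+2\Gamma/s)\{1+o(1)\}$. The minimum of $s^2+2\Gamma/s$ is $3\Gamma^{2/3}$, attained at $s=\Gamma^{1/3}$. Thus $\Lambda^*\sim\Gamma^{4/3}/3$. \qed

\end{document}
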